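# Optimal Graph Estimation under Link Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that trains a graph neural network under link local differential privacy typically first estimates the adjacency matrix $A$ from noisy messages. Zhu, Tan and Xiao bounded the expected $\ell_1$ error of their Blink estimator by $2\|A\|_{1,1}+n/(2\varepsilon_d)$, where $\varepsilon_d$ is the budget spent on degrees, and asked for a better bound. We determine the optimal error for every degree sequence. A linear program gives the minimax error over all protocols, including interactive ones, up to a constant factor. One polynomial-time, one-round estimator attains this error up to a universal constant, for every privacy budget and every graph without isolated nodes, and spends no budget on degrees. For a fixed budget and growing average degree, both factors are $1+o(1)$. We also give a new bound for Blink itself. Its worst-case mean absolute error decays only as the inverse square of the budget spent on links, whereas the optimal error decays exponentially.

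## 1 Introduction

Graph neural networks (GNNs) aggregate information along links, and these links are often confidential. Under link local differential privacy (LDP), each node randomizes its adjacency list before an untrusted server sees it. The accuracy with which the server can then estimate the adjacency matrix $A$ is a basic measure of the cost of privacy.

Zhu, Tan and Xiao [1] introduced Blink, which combines noisy adjacency lists with a prior fitted to noisy degrees. Their main theorem [1, Theorem 4.4] states that, when the prior can be fitted, the resulting estimate $P$ satisfies

$$\mathrm E\|P-A\|_{1,1}\le 2\|A\|_{1,1}+\frac{n}{2\varepsilon_d}.\tag{1}$$

The right side never falls below $2\|A\|_{1,1}$, although the error they measured approaches zero as the budget grows. They left the improvement of (1) open. We know of no later improvement.

**Challenges.** The best way to decode a pair of nodes depends on the density around it, which is private. Paying for this information is expensive: moving $\varepsilon_d$ of the budget to degrees can multiply the false positives by about $e^{2\varepsilon_d}$. Learning it from the noisy lists instead makes the decoding rule depend on the bits it decodes.

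**Contribution.** We give an estimator $\hat A$ with the following guarantees. For every graph and every budget $\varepsilon$, with $f=1/(1+e^\varepsilon)$,

$$\mathrm E\|\hat A-A\|_{1,1}\le\min\Big\{\|A\|_{1,1}+nf,\ \ n^2f^2+2f\|A\|_{1,1}+\frac{10nf}{(1-2f)^2}\Big\}.$$

This is always smaller than (1), and it decays exponentially in $\varepsilon$. The same estimator adapts to the whole degree sequence (Theorem 4.1), and we prove matching lower bounds for all protocols (Theorem 4.3). Finally, we give a new bound for the unmodified Blink estimator and show that no analysis of it can give exponential decay (Theorem 5.1).

**Paper organization.** Sections 2 and 3 give the definitions and the problem. Section 4 presents the estimator and its guarantees, and Section 5 analyzes Blink. Section 6 reviews related work and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Graphs are simple and undirected, on $n\ge3$ nodes. For an adjacency matrix $A$, let $d(A)$ be its degree sequence and let $S=\|A\|_{1,1}=\sum_{i,j}A_{ij}$. Sums over $i\ne j$ run over ordered pairs. We write $\circ$ for the entrywise product and $\sigma(z)=1/(1+e^{-z})$. The letter $C$ denotes universal constants.

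### 2.1 Local differential privacy

Node $i$ holds the $i$-th row of $A$. A protocol produces a transcript $\omega$, which includes the server's coins, and a real matrix $\hat A(\omega)$.

**Definition 2.1 ($\varepsilon$-link LDP).** A protocol is $\varepsilon$-link LDP if, for all input lists $a_1,\dots,a_n\in\{0,1\}^n$, its transcript has density $\mu_0(\omega)\prod_i\mu_i(\omega\mid a_i)$ with respect to a fixed measure. The factors must be nonnegative and satisfy
$$\mu_i(\omega\mid a)\le e^\varepsilon\mu_i(\omega\mid a')$$
whenever $a$ and $a'$ differ in one bit.

Here $\mu_i$ is the product of the conditional densities of the messages sent by node $i$. The definition covers the one-round model of [1]. It also covers any number of adaptive rounds in which each node spends at most $\varepsilon$ in total.

### 2.2 The Blink estimator

Blink splits the budget as $\varepsilon=\varepsilon_a+\varepsilon_d$. Each node flips every bit of its list with probability $1/(1+e^{\varepsilon_a})$, which gives a matrix $\tilde A$. It also reports its degree plus Laplace noise of scale $1/\varepsilon_d$. The server clips the noisy degrees to $x\in[1,n-2]^n$ and solves the $\beta$-model likelihood equations

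$$\sum_{j\ne i}\sigma(\beta_i+\beta_j)=x_i,\qquad i=1,\dots,n.\tag{2}$$

It outputs the posterior probabilities
$$P_{ij}=\sigma\big(\beta_i+\beta_j+2\varepsilon_a(\tilde A_{ij}+\tilde A_{ji}-1)\big),\qquad P_{ii}=0.$$
Thus $P$ is defined on the event $\mathcal E$ that (2) has a solution.

## 3 Problem Statement

As in [1], the error of a protocol is $\operatorname{err}(A)=\mathrm E\|\hat A-A\|_{1,1}$. For $d\in\mathbb Z_{\ge0}^n$, our benchmark is

$$\mathfrak M(d)=\inf_{\varepsilon\text{-link LDP protocols}}\ \max_{A:\ d(A)\le d}\operatorname{err}(A),$$

where the inequality is coordinatewise. The competing protocols may be interactive and may be designed for the given $d$. We want one protocol that does not know $d$ and competes with all of them.

The answer involves the quantities

$$f=\frac1{1+e^\varepsilon},\qquad \kappa=2f(1-f),\qquad \gamma=\frac1{1-2f},\qquad c=\frac{f^2}{1-\kappa},$$

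and the concave nondecreasing function

$$r(p)=\min\{p,\ f^2+\kappa p,\ f\},$$

whose breakpoints are $c$ and $1/2$.

**Definition 3.1.** Let

$$\Phi(d)=\max\Big\{\sum_{i\ne j}r(p_{ij})\ :\ p_{ij}=p_{ji}\in[0,\tfrac12],\ \ \sum_{j\ne i}p_{ij}\le d_i\text{ for all }i\Big\}.$$

This is a linear program. If all $d_i$ equal $k$, concavity gives $\Phi(d)=n(n-1)\,r(k/(n-1))$.

## 4 Our approach

### 4.1 Client-side noise injection

Each node flips every bit of its list independently with probability $f$ and sends the result. This is randomized response [2], so it is $\varepsilon$-link LDP. Call the received matrix $\tilde A$. The server algorithm below can also be run on Blink's messages, with $\varepsilon_a$ in place of $\varepsilon$.

### 4.2 Server-side denoising

#### 4.2.1 Estimation of the loss

For $i\ne j$ put

$$Z^{(1)}_{ij}=\tilde A_{ij}\tilde A_{ji},\qquad Z^{(2)}_{ij}=\tfrac12\,\mathbf 1[\tilde A_{ij}\ne\tilde A_{ji}].$$

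The three rules $0$, $Z^{(1)}_{ij}$ and $Z^{(1)}_{ij}+Z^{(2)}_{ij}$ estimate $A_{ij}$ with expected errors

$$A_{ij},\qquad f^2+\kappa A_{ij},\qquad f,\tag{3}$$

respectively. These correspond to the three pieces of $r$.

The server chooses weights $W^{(1)},W^{(2)}\in[0,1]^{n\times n}$ and outputs $\hat A=\sum_kW^{(k)}\circ Z^{(k)}$. Its entries lie in $[0,1]$, so

$$\|\hat A-A\|_{1,1}=S+\sum_{k=1}^2\langle W^{(k)},M^{(k)}\rangle,\qquad M^{(k)}_{ij}=(1-2A_{ij})Z^{(k)}_{ij}.\tag{4}$$

The server does not know $M^{(k)}$. However, $B_{ij}=\gamma(Z^{(1)}_{ij}-f^2)$ has mean $A_{ij}$. The observable matrices

$$\hat M^{(1)}_{ij}=f^2-(1-\kappa)B_{ij},\qquad \hat M^{(2)}_{ij}=\kappa(\tfrac12-B_{ij})$$

therefore satisfy $\mathrm E\hat M^{(k)}=\mathrm EM^{(k)}$. The matrices $Z^{(k)}$, $M^{(k)}$ and $\hat M^{(k)}$ all have zero diagonal.

#### 4.2.2 Graph estimation given the estimated loss

We minimize the estimated loss plus a price for the complexity of the weights. For $a,b\in\{1,\dots,n\}$, let $\mathcal K_{ab}$ be the set of matrices $(\langle u_i,u'_j\rangle)_{i,j}$, where all vectors have Euclidean norm at most $1$ and
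$$\sum_i|u_i|^2\le a,\qquad \sum_j|u_j'|^2\le b.$$
It contains the indicator matrix of every rectangle $I\times J$ with $|I|=a$ and $|J|=b$. With $v_1=f^2$ and $v_2=f$, the prices are

$$\tau_0=8\gamma^2nf,\qquad \tau^{(k)}_{ab}=144\gamma\big(\sqrt{nab\,v_k}+n\big).$$

**Algorithm 1 (server-side estimation).**

1. For $k=1,2$, find $W^{(k)}$ by minimizing, to additive accuracy $nf/4$,
$$\langle W,\hat M^{(k)}\rangle+\tau_0t_0+\sum_{a,b}\tau^{(k)}_{ab}t_{ab}$$
subject to
$$W\in[0,1]^{n\times n},\qquad W\in t_0\mathbf 1\mathbf 1^{\top}+\sum_{a,b}t_{ab}\mathcal K_{ab},\qquad t_0\in[0,1],\quad t_{ab}\in[0,n].$$
For $k=2$, fix $t_0=0$.
2. Output $\hat A=W^{(1)}\circ Z^{(1)}+W^{(2)}\circ Z^{(2)}$.

A matrix lies in $t\mathcal K_{ab}$ exactly when it is the upper right block of a positive semidefinite $2n\times2n$ matrix whose diagonal entries are at most $t$ and whose diagonal blocks have traces at most $ta$ and $tb$. Step 1 is therefore a bounded, strictly feasible semidefinite program, solvable in time polynomial in $n$ and $\log(\gamma/f)$.

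The loss is affine in the entries of $\hat A\in[0,1]^{n\times n}$. Symmetrizing $\hat A$ and rounding it at random thus gives a simple graph with the same expected error.

### 4.3 Theoretical analysis for utility

**Theorem 4.1.** For every $\varepsilon>0$ and every graph $A$, with $d=d(A)$, Algorithm 1 satisfies all of the following:

- (a) $\operatorname{err}(A)\le S+nf$;
- (b) $\operatorname{err}(A)\le n(n-1)f^2+\kappa S+10\gamma^2nf$;
- (c) $\operatorname{err}(A)\le\Phi(d)+C\gamma\big(\sqrt{n\Phi(d)}+n\big)$.

**Remark 4.2 (Implications of Theorem 4.1).** Since $1+e^\varepsilon>2\varepsilon\ge2\varepsilon_d$, part (a) improves both terms of (1) for every split of the budget. No likelihood equation needs to be solvable.

Part (b) gives the decay missing from (1). For the Cora graph used in [1], $n=2708$ and $S=10556$. At $\varepsilon=8$, the bound (1) exceeds $21000$, while (b) is below $18$.

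Parts (a) and (b) say that the algorithm nearly matches the better of the first two rules in (3). Part (c) says that it also finds the right rule for each part of an irregular graph. The next theorem shows that this is optimal.

**Theorem 4.3.** Let $\varepsilon>0$.

- (a) For every $d\in\mathbb Z_{\ge0}^n$,
$$\max\Big\{\tfrac18\Phi(d),\ \Phi(d)-6\sqrt{n\Phi(d)}\Big\}\le\mathfrak M(d)\le\Phi(d).$$
- (b) For every integer $1\le m\le\binom n2$ and every $\varepsilon$-link LDP protocol, some graph with at most $m$ links has
$$\operatorname{err}(A)\ge\Big(1-\frac3{\sqrt m}\Big)\,n(n-1)\,r\Big(\frac{2m}{n(n-1)}\Big).$$
- (c) Suppose $(n-1)c\ge2$. For every $\varepsilon$-link LDP protocol, some graph $A$, with $d=d(A)$, has
$$\operatorname{err}(A)\ge\Phi(d)+\tfrac1{24}\Big(\sqrt{n\Phi(d)}+n\sqrt{(n-1)c}\Big).$$

For fixed $\varepsilon$, part (c) shows that no protocol can reduce the remainder in Theorem 4.1(c) to $o(\sqrt{n\Phi(d)})+O(n)$.

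**Corollary 4.4.** Algorithm 1 has the following properties.

- (a) For every $\varepsilon>0$ and every graph without isolated nodes, $\operatorname{err}(A)\le C\,\mathfrak M(d(A))$.
- (b) If $\varepsilon$ is fixed and $S/n\to\infty$, then $\mathfrak M(d(A))\sim\Phi(d(A))$ and $\operatorname{err}(A)\le(1+o(1))\,\mathfrak M(d(A))$.
- (c) Let $n\le2m=o(n^2)$ and $\varepsilon=\frac12\log\frac{n^2}{2m}+s$, with $s\in\mathbb R$ fixed. The minimax error over graphs with at most $m$ links is $(1+o(1))\,2m\min\{1,e^{-2s}\}$, and Algorithm 1 attains it.

**Remark 4.5 (Limitations).** These results concern estimation of $A$, not the accuracy of a trained GNN. The prices $\tau^{(k)}_{ab}$ are conservative and the semidefinite program is large. We report no experiments.

### 4.4 Technical novelty

Choosing a rule through an unbiased estimate of its loss is an idea from compound decision theory and universal denoising [3, 4]. Controlling sparse noise with Grothendieck's inequality follows Guédon and Vershynin [5]. The reduction of a private protocol to randomized response is due to Kairouz, Oh and Viswanath [6, 7]; see Vadhan and Wang [8] for general interactive mechanisms.

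What we add is the characterization by $\Phi$ and its adaptive attainment. The main structural step is that the dual of Definition 3.1 has an optimal solution with at most seven distinct values. Its proof is modelled on half-integrality for vertex cover [9]. It follows that optimal weights have a small price, whatever the degree sequence.

## 5 Comparison with Blink

We now return to the unmodified estimator $P$.

**Theorem 5.1.** Let $\varepsilon_a,\varepsilon_d>0$.

- (a) Let $A$ be a nonempty graph with $n_0$ nodes of degree $0$ or $n-1$. Put $D=n/\varepsilon_d+n_0$ and $\Lambda=\log(en^2/S)$. Then
$$\mathrm E\big[\|P-A\|_{1,1}\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{(S+D)\Lambda^2}{\varepsilon_a^2}+\sqrt{(S+D)D\log n}\Big).$$
- (b) Fix $\varepsilon_a\ge1$ and $\varepsilon_d$. There is a sequence of graphs with $n\to\infty$ for which $\Pr(\mathcal E)\to1$ and
$$\mathrm E\big[\|P-A\|_{1,1}\mathbf 1_{\mathcal E}\big]\ge\frac{n^2}{500\,\varepsilon_a^2}.$$

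**Remark 5.2 (Implications of Theorem 5.1).** When $n_0=0$, the bound in (a) tends to zero as both budgets grow, unlike (1). Moreover, $S\Lambda^2\le2n^2$. So for fixed budgets with $\varepsilon_a\ge1$, the upper limit as $n\to\infty$ of Blink's worst-case error per entry is $\Theta(\varepsilon_a^{-2})$. For Algorithm 1 it is at most $f<e^{-\varepsilon}$, because $\Phi(d)\le n^2f$. A change of estimator is therefore necessary for optimality.

## 6 Related work

**Locally private GNNs.** Edge LDP was introduced by Qin et al. [10]. Solitude [11] and degree-preserving randomized response [12] sparsify the noisy graph. As noted in [1], density-preserving methods have error of at most about $2S$, which is comparable to (1). The more recent HoGS [13] uses feature similarity as the prior, and supports its utility experimentally. Theorem 4.3 applies to these methods, with the features held fixed.

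**Private graph release.** Epasto et al. [14] showed that a private release which stays similar to a sparse input must have a weak privacy guarantee. For $\ell_1$ error in the local model, Corollary 4.4(c) gives the exact location and shape of this transition.

**Estimation in network models.** Chatterjee, Diaconis and Sly [15] studied (2) and its connection to the Erdős–Gallai inequalities, which underlie the counting in our proof of Theorem 5.1(a). Private estimation of $\beta$-model parameters and of latent positions is studied in [16, 17, 18]. Those works estimate the parameters of a random graph model. Our target is the realized graph, which is arbitrary.

## 7 Conclusion

The program $\Phi$ describes the optimal error of estimating a graph under link LDP. One round of randomized response, followed by polynomial-time denoising, attains it. To first order, for a fixed budget and growing average degree, neither interaction nor a separate degree report improves on this. Two questions remain open: the exact constant of $\mathfrak M(d)$ for bounded degrees, and whether a nearly quadratic-time algorithm can satisfy Theorem 4.1(c).

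## A Complete proofs

### A.1 Proof of Theorem 4.1

For $w\ge0$, define

$$r^*(w)=\max_{0\le p\le1/2}\big(r(p)-wp\big)=\max\{0,\ c(1-w),\ f-w/2\}.$$

This function takes the values $f,f^2,0$ at $w=0,\kappa,1$. It is affine between these points and vanishes beyond $1$. Since $r$ is constant on $[1/2,1]$, we have $r(p)\le r^*(w)+wp$ for all $p\in[0,1]$. Put

$$L(\lambda)=2\sum_i\lambda_id_i+\sum_{i\ne j}r^*(\lambda_i+\lambda_j).$$

**Lemma A.1.** There is $\lambda\in[0,1]^n$ with at most seven distinct coordinate values such that $L(\lambda)=\Phi(d)$.

*Proof.* Linear programming duality, with multiplier $2\lambda_i$ for the $i$-th degree constraint, gives $\Phi(d)=\min_{\lambda\ge0}L(\lambda)$. Replacing $\lambda_i$ by $\min\{\lambda_i,1\}$ does not increase $L$. So we may take $\lambda$ to be an extreme point of the compact convex set of minimizers in $[0,1]^n$.

The seven points
$$0<\kappa/2<\kappa<1/2<1-\kappa<1-\kappa/2<1$$
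bound open intervals $I_1,\dots,I_6$. Set $y_i=(-1)^l$ if $\lambda_i\in I_l$, and $y_i=0$ otherwise.

The map $z\mapsto1-z$ exchanges $I_l$ with $I_{7-l}$, and the map $z\mapsto\kappa-z$ exchanges $I_1$ with $I_2$. Hence $y_i+y_j=0$ whenever $\lambda_i+\lambda_j\in\{0,\kappa,1\}$.

For small $|\eta|$, the point $\lambda+\eta y$ lies in the cube, and $L(\lambda+\eta y)$ is therefore affine in $\eta$. By minimality it is constant. Extremality then forces $y=0$. ∎

Let $\Xi^{(k)}=M^{(k)}-\hat M^{(k)}$. This matrix is symmetric, with independent centered entries above the diagonal. We claim that

$$|\Xi^{(k)}_{ij}|\le2\gamma,\qquad \operatorname{Var}\Xi^{(k)}_{ij}\le4\gamma^2v_k.\tag{5}$$

Writing $\bar Z=Z-\mathrm EZ$, we have

$$\Xi^{(1)}_{ij}=\big(1-2A_{ij}+\gamma(1-\kappa)\big)\bar Z^{(1)}_{ij},\qquad \Xi^{(2)}_{ij}=(1-2A_{ij})\bar Z^{(2)}_{ij}+\kappa\gamma\bar Z^{(1)}_{ij}.$$

If $A_{ij}=0$, the coefficient in $\Xi^{(1)}_{ij}$ is $2\gamma(1-f)^2$ and $\operatorname{Var}Z^{(1)}_{ij}\le f^2$. If $A_{ij}=1$, the coefficient is $2\gamma f^2$. The entry $\Xi^{(2)}_{ij}$ is bounded by $1/2+\kappa\gamma\le\gamma$, and its standard deviation is at most $\sqrt\kappa/2+\kappa\gamma/2\le\gamma\sqrt{2f}$. This proves (5).

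**Lemma A.2.** Let $\mathcal G$ be the event that $\langle X,\Xi^{(k)}\rangle\le\tau^{(k)}_{ab}$ for all $k,a,b$ and all $X\in\mathcal K_{ab}$. Then $\Pr(\mathcal G^c)\le f/(4n)$.

*Proof.* Fix $k,a,b$ and write $\Xi=\Xi^{(k)}$. Let $\mathcal B_a=\{x\in[-1,1]^n:|x|^2\le a\}$.

Grothendieck's inequality, whose constant is below $2$ [19], states that for every real matrix $H$ and all unit vectors $u_i,u'_j$,
$$\sum_{i,j} H_{ij}\langle u_i,u_j'\rangle\le2\max_{s,s'\in\{\pm1\}^n}s^\top Hs'.$$
Given $X=(\langle u_i,u_j'\rangle)\in\mathcal K_{ab}$, apply this to $H_{ij}=\Xi_{ij}|u_i||u'_j|$ and the normalized vectors. We obtain
$$\langle X,\Xi\rangle\le2\max_{x\in\mathcal B_a,\,y\in\mathcal B_b}x^\top\Xi y.$$

By the volume argument, each symmetric convex body $\mathcal B_a$ has a $1/4$-net in its own norm with at most $9^n$ points. The last maximum is at most twice the maximum over the two nets.

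Fix net points $x,y$ and let $T=x^\top\Xi y/(4\gamma)$. By (5), $T$ is a sum over unordered pairs of independent centered variables bounded by $1$. Their total variance is at most $\nu:=ab\,v_k\le n^2f$.

Let $\eta=\min\{1,\sqrt{n/\nu}\}$ and $\psi(z)=e^z-1-z\ge0$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathrm E\psi(\eta T)\le e^{\eta^2\nu}-1\le\eta^2\nu\, e^{\eta^2\nu}\le n^2fe^n.$$

Also $\eta(\sqrt{n\nu}+n)\ge n$ and $\psi(9n)\ge e^{9n}/2$. Markov's inequality gives

$$\Pr\big(T>9(\sqrt{n\nu}+n)\big)\le2n^2fe^{-8n}.$$

Outside these events, $\langle X,\Xi\rangle\le2\cdot2\cdot4\gamma\cdot9(\sqrt{n\nu}+n)=\tau^{(k)}_{ab}$. A union bound over $k,a,b$ and the nets gives
$$\Pr(\mathcal G^c)\le4n^4f\,(81e^{-8})^n\le4n^4f\,36^{-n}\le f/(4n).\qquad∎$$

**An oracle inequality.** Fix deterministic feasible points of the two programs, with weights $W^{(k)}_*$ and total price $\tau_*$. Let

$$V=S+\sum_k\langle W_*^{(k)},\hat M^{(k)}\rangle,\qquad \xi=\sum_{i\ne j}\Xi^{(1)}_{ij}.$$

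By (4), $\mathrm EV$ is the expected error of the fixed weights $W_*^{(k)}$.

On $\mathcal G$, the sum $\sum_k\langle W^{(k)},\Xi^{(k)}\rangle$ is at most the total price of the computed solutions plus $(\xi-\tau_0)^+$. By (4) and near-optimality of those solutions, on $\mathcal G$,

$$\|\hat A-A\|_{1,1}\le V+\tau_*+nf/2+(\xi-\tau_0)^+.$$

By (5), $\mathrm E\xi^2\le8\gamma^2f^2n^2$. Hence $\mathrm E(\xi-\tau_0)^+\le\mathrm E\xi^2/(4\tau_0)\le nf/4$.

On $\mathcal G^c$ the loss is at most $n^2\le V+n^2+V^-$, where $V^-=\max\{-V,0\}$. Lemma A.2 now gives

$$\operatorname{err}(A)\le\mathrm EV+\tau_*+nf+\mathrm E[V^-\mathbf 1_{\mathcal G^c}].\tag{6}$$

Since $B_{ij}\le\gamma$, we have $V\ge-\gamma n^2$. The last term of (6) is thus at most $\gamma nf/4$.

**Part (a).** Take both weight matrices to be zero. Then $V=S$, $V^-=0$ and $\tau_*=0$.

**Part (b).** Take $W_*^{(1)}=\mathbf 1\mathbf 1^\top$ and $W_*^{(2)}=0$. Then $\mathrm EV=n(n-1)f^2+\kappa S$ by (3), and $\tau_*=8\gamma^2nf$.

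**Part (c).** Partition the nodes into at most seven classes according to the values of $\lambda$ in Lemma A.1. For classes $I,J$, let $N_{IJ}$ count the pairs $(i,j)\in I\times J$ with $i\ne j$. Ignore blocks with $N_{IJ}=0$, and let $\rho_{IJ}$ be the fraction of these pairs that are links.

On each block use the best of the three rules in (3). This defines zero-one weights $W_*^{(k)}$ with

$$\mathrm EV=\sum_{I,J}N_{IJ}\,r(\rho_{IJ})\le\sum_{i\ne j}\big(r^*(\lambda_i+\lambda_j)+(\lambda_i+\lambda_j)A_{ij}\big)=\Phi(d).$$

A block on which $W_*^{(k)}=1$ has $r(\rho_{IJ})\ge v_k$ and $|I||J|\le2N_{IJ}$. So $W_*^{(k)}$ is a sum of at most $49$ rectangles, whose sizes satisfy $v_k\sum|I||J|\le2\Phi(d)$. By Cauchy–Schwarz,

$$\tau_*\le288\gamma\big(7\sqrt{2n\Phi(d)}+49n\big).$$

Substituting into (6) proves (c). ∎

### A.2 Proof of Theorem 4.3

The first lemma is the reduction of [6, 7, 8] in the form we need.

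**Lemma A.3.** Fix all pairs except $\{i,j\}$, and let $A_{ij}$ be Bernoulli with parameter $p\le1/2$. Every $\varepsilon$-link LDP protocol has $\mathrm E|\hat A_{ij}-A_{ij}|\ge r(p)$.

*Proof.* For $l\in\{i,j\}$, let $\mu_l^b$ be the factor of node $l$ when its copy of the bit is $b$. Put
$$\rho_l^y=\gamma\big((1-f)\mu_l^y-f\mu_l^{1-y}\big),$$
which is nonnegative by privacy. Then $\mu_l^b=(1-f)\rho_l^b+f\rho_l^{1-b}$.

Let $\nu_{yz}$ be $\rho_i^y\rho_j^z$ times all the remaining factors. It is nonnegative, and it is an affine combination of four transcript densities. So it is a probability density.

Given $A_{ij}=b$, the transcript has density $\sum_{y,z}q_b(y,z)\nu_{yz}$, where $q_b$ is the law of two independent randomized responses to $b$. Since $|\hat A_{ij}|+|1-\hat A_{ij}|\ge1$, the error is at least

$$\sum_{y,z}\min\{p\,q_1(y,z),\ (1-p)q_0(y,z)\}=\min\{p(1-f)^2,\ (1-p)f^2\}+\kappa p+f^2p=r(p).\qquad∎$$

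**Lemma A.4.** Let $X$ be a sum of independent Bernoulli variables with parameters at most $1/2$. If $m\ge1$ is an integer and $\mathrm EX\le m$, then
$$\Pr(X=m\mid X\le m)\le\min\{\mathrm EX/m,\ 3/\sqrt m\}.$$

*Proof.* The conditional probability is at most $\Pr(X\ge m)\le\mathrm EX/m$.

For the second bound we use that every sum of independent Bernoulli variables satisfies $\Pr(X\le\lceil\mathrm EX\rceil)\ge1/2$ [20]. It therefore suffices to show $\Pr(X=m)\le\sqrt{\pi/(2m)}$. Let $v=\operatorname{Var}X$.

If $\mathrm EX\ge m/2$, then $v\ge m/4$, and Fourier inversion gives
$$\Pr(X=m)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-2v\sin^2(t/2)}\,dt\le\sqrt{\frac\pi{8v}}\le\sqrt{\frac{\pi}{2m}}.$$
Otherwise $v\le m/2$, and Cantelli's inequality gives $\Pr(X\ge m)\le2/(m+2)\le1/\sqrt{2m}$. ∎

**Part (a), upper bound.** Use randomized response, take $\lambda$ from Lemma A.1, and put $w=\lambda_i+\lambda_j$. If $w\le1$, then by (3) a convex combination of two consecutive rules has error $r^*(w)+wA_{ij}$ on the pair $(i,j)$. If $w>1$, the zero rule has at most this error. When $d(A)\le d$, the sum of these errors is at most $L(\lambda)=\Phi(d)$.

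**Part (a), lower bound.** Let $p$ be feasible in Definition 3.1. Draw links independently with probabilities $p_{ij}$, and condition on $d(A)\le d$. Nodes with $d_i=0$ have all $p_{ij}=0$ and can be ignored. Let $s_i$ be the probability that node $i$ has degree exactly $d_i$, and put $\phi_i=\sum_{j\ne i}r(p_{ij})\le d_i$.

Given all other pairs, $A_{ij}$ is Bernoulli with parameter $p_{ij}$, unless one endpoint has already reached its degree bound. By Lemma A.3, the average error of any protocol is at least

$$\sum_{i\ne j}r(p_{ij})(1-s_i-s_j)=\sum_i\phi_i(1-2s_i).\tag{7}$$

Now condition on all pairs not containing $i$. The degree of $i$ is then a sum of independent Bernoulli$(p_{ij})$ variables, over those $j$ still below their bounds, conditioned to be at most $d_i$. So Lemma A.4 applies.

For an optimal $p$ we use $s_i\le3/\sqrt{d_i}$. Then
$$2\sum_i\phi_is_i\le6\sum_i\sqrt{\phi_i}\le6\sqrt{n\Phi(d)}.$$
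If we take one quarter of an optimal $p$ instead, then $s_i\le1/4$. Since $r(z/4)\ge r(z)/4$, the quantity (7) is at least $\Phi(d)/8$.

**Part (b).** Draw links independently with probability $p=\min\{1/2,\ m/\binom n2\}$, and condition on there being at most $m$ links. By Lemma A.4, there are exactly $m$ with probability at most $3/\sqrt m$. Whenever the other pairs contain fewer than $m$ links, $A_{ij}$ is conditionally Bernoulli$(p)$. Apply Lemma A.3 and sum over pairs.

**Part (c).** Draw links independently with probability $c$, and put $\bar d=(n-1)c\ge2$. By Lemma A.3, the average error is at least $n\bar d$.

Since $r(p)\le\kappa p+(1-\kappa)\min\{p,c\}$, the random degree sequence $d$ satisfies

$$\Phi(d)\le\sum_i\big(\kappa d_i+(1-\kappa)\min\{d_i,\bar d\}\big).$$

Each $d_i$ has variance $v\ge\bar d/2\ge1$ and fourth central moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathrm E|d_i-\bar d|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$.

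We have $\mathrm E\min\{d_i,\bar d\}=\bar d-\frac12\mathrm E|d_i-\bar d|$ and $1-\kappa\ge1/2$. Therefore
$$\mathrm E\Phi(d)\le n\bar d-\tfrac1{12}n\sqrt{\bar d}.$$
By Jensen's inequality, $\mathrm E\sqrt{n\Phi(d)}\le n\sqrt{\bar d}$. The right side of (c) thus has mean at most $n\bar d$, so some graph satisfies (c). ∎

### A.3 Proof of Corollary 4.4

Write $\Phi=\Phi(d(A))$. The feasible point $p=A/2$ gives $\Phi\ge fS$.

**Part (a).** With no isolated nodes, $S\ge n$ and $p\equiv1/n$ is feasible. Hence also $\Phi\ge\frac12\min\{n,n^2f^2\}$. By Theorem 4.3(a), it suffices to show $\operatorname{err}(A)\le C\Phi$. Note that $\gamma<3$ when $\varepsilon>1$.

- If $\varepsilon\le1$, Theorem 4.1(a) gives $\operatorname{err}(A)\le2S\le2(1+e)\Phi$.
- If $\varepsilon>1$ and $nf^2\le1$, Theorem 4.1(b) gives $\operatorname{err}(A)\le(4+10\gamma^2)\Phi$.
- If $\varepsilon>1$ and $nf^2>1$, then $n\le2\Phi$, and Theorem 4.1(c) applies.

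**Part (b).** Here $\Phi/n\ge fS/n\to\infty$. Apply Theorems 4.1(c) and 4.3(a).

**Part (c).** Here $f\to0$, $nf=o(m)$ and $n^2f^2\sim2me^{-2s}$. Apply Theorem 4.1(a), (b) and Theorem 4.3(b). ∎

### A.4 Proof of Theorem 5.1

In this subsection $\varepsilon$ stands for $\varepsilon_a$, and $f,\kappa$ are defined from it.

**Part (a).** Let $d=d(A)$. Condition on a value of $x$ for which (2) has a solution $\beta$. Put

$$\theta_{ij}=\beta_i+\beta_j,\qquad p_{ij}=\sigma(\theta_{ij}),\qquad \Delta=\|x-d\|_1,\qquad Q=\min\{n^2,\ 2(S+\Delta)\}.$$

We have $n\le\sum_ix_i\le S+\Delta$. It follows that each of $S$, $\sum_{i\ne j}|A_{ij}-p_{ij}|$ and $\sum_{i,j}\sigma(\theta_{ij})$ is at most $Q$, where the last sum includes the diagonal.

We show that the conditional expected error is at most

$$C\big(Q\Lambda^2/\varepsilon^2+\sqrt{Q\Delta\log n}\big).\tag{8}$$

Clipping is $1$-Lipschitz, so $\mathrm E\Delta\le D$. Part (a) then follows from (8) by Cauchy–Schwarz.

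*Step 1: reduction to badly predicted pairs.* Suppose $A_{ij}=0$. The posterior is a concave function of the likelihood ratio, which has mean one, so $\mathrm EP_{ij}\le p_{ij}$. The case $A_{ij}=1$ is symmetric. The error is therefore at most $Q$, as in [1]. To prove (8), we may thus assume $\varepsilon\ge\Lambda$ and $\Delta\log n<Q$.

With $z=(1-2A_{ij})\theta_{ij}$, we have $|A_{ij}-p_{ij}|=\sigma(z)$ and

$$\mathrm E|P_{ij}-A_{ij}|=(1-f)^2\sigma(z-2\varepsilon)+\kappa\sigma(z)+f^2\sigma(z+2\varepsilon).$$

Call the pair *bad* if $z>\varepsilon$. Otherwise $\sigma(z-2\varepsilon)\le2e^{-\varepsilon}\sigma(z)$. Pairs that are not bad therefore contribute at most
$$4e^{-\varepsilon}Q+n^2e^{-2\varepsilon}\le5e^{-\varepsilon}Q\le5Q/\varepsilon^2.$$
It remains to count the bad pairs.

*Step 2: counting at one level.* Let
$$G(u)=\sum_i\sigma(\beta_i-u),\qquad g(u)=-G'(u)=\sum_i\sigma'(\beta_i-u).$$
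For a level $u>0$, put $h_i=\operatorname{sgn}(\beta_i)\mathbf 1[|\beta_i|>u]$ and $w_{ij}=h_i+h_j$. Say that $u$ *detects* the pair if $w_{ij}\ne0$. In that case $w_{ij}$ has the sign of $\theta_{ij}$.

Let $T_{ij}=\mathbf 1[\theta_{ij}>0]$. By (2),

$$\sum_{i\ne j}|w_{ij}||T_{ij}-A_{ij}|=\sum_{i\ne j}w_{ij}(T_{ij}-A_{ij})=\sum_{i\ne j}|w_{ij}||T_{ij}-p_{ij}|+2\sum_ih_i(x_i-d_i).$$

Consider a detected pair, labelled so that $h_i\ne0$. Both $\beta_i-h_iu$ and $\beta_j+h_iu$ are zero or have the sign of $h_i$. Using $e^{-|y|}\le4\sigma'(y)$, we get

$$|T_{ij}-p_{ij}|\le e^{-|\theta_{ij}|}\le16\,\sigma'(\beta_i-h_iu)\,\sigma'(\beta_j+h_iu).$$

Every bad pair has $|T_{ij}-A_{ij}|=1$. Hence

$$\#\{\text{bad ordered pairs detected by }u\}\le64\,g(u)g(-u)+2\Delta.\tag{9}$$

*Step 3: choosing levels.* Put $q=\sqrt Q\le n$. Since $\sigma(y)\sigma(y')\le\sigma(y+y')$, we have $G(u)G(-u)\le q^2$. In particular $G(u)\le q$ for $u\ge0$.

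For $u\ge0$ let $\alpha(u)=\max\{1,G(-u)/q\}$. Then $\alpha(u)\le\min\{n/q,\ q/G(u)\}$. Substituting $y=G(u)$ and $y=G(-u)$, respectively, gives

$$\int_0^\infty\alpha(u)g(u)\,du\le\int_0^q\min\Big\{\frac nq,\frac qy\Big\}dy,\qquad \int_0^\infty\frac{g(-u)}{\alpha(u)}\,du\le\int_0^n\min\Big\{1,\frac qy\Big\}dy.$$

Both right sides equal $q(1+\log(n/q))\le q\Lambda$. By Cauchy–Schwarz,
$$\int_0^\infty\sqrt{g(u)g(-u)}\,du\le q\Lambda.$$

For each $k\ge0$, choose $u_k\in(k\varepsilon/4,(k+1)\varepsilon/4)$ at which this integrand is at most its average over that interval. Then

$$\sum_kg(u_k)g(-u_k)\le\Big(\sum_k\sqrt{g(u_k)g(-u_k)}\Big)^2\le16Q\Lambda^2/\varepsilon^2.\tag{10}$$

*Step 4: thinning the levels.* Each use of (9) costs $2\Delta$, so we retain only a few levels. Fix $\eta\in(0,1]$ and let $m_k=\#\{l:|\beta_l|\le u_k\}$. Group the indices with $1\le m_k<n$ by the value of $\lfloor\log_{1+\eta}m_k\rfloor$. Retain $u_0$ and the first and last level of each group. This leaves at most $C\log n/\eta$ levels.

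Suppose no retained level detects a bad pair $(i,j)$, where $|\beta_i|\ge|\beta_j|$. Since $|\beta_i|>\varepsilon/2>u_0$, the two parameters must have opposite signs. Thus $|\beta_i|-|\beta_j|>\varepsilon$, and some $u_k$ lies strictly between $|\beta_j|$ and $|\beta_i|$.

Let $k'$ and $k''$ be the first and last indices in the group of $k$. Every level in $[|\beta_j|,|\beta_i|)$ detects the pair. So both endpoints lie in the band
$$\{l:\ u_{k'}<|\beta_l|\le u_{k''}\},$$
which has $m_{k''}-m_{k'}\le\eta\, m_{k'}$ nodes.

Charge the pair to its endpoint $l$ with $\beta_l>0$. This endpoint has $p_{ll'}>1/2$ for each of the $m_{k'}$ nodes $l'$ with $|\beta_{l'}|\le u_{k'}$. Hence $m_{k'}\le2x_l$. The bands are disjoint, so the number of undetected bad ordered pairs is at most $4\eta\sum_lx_l\le4\eta Q$.

Together with (9) and (10), the number of bad pairs is at most

$$1024\,Q\Lambda^2/\varepsilon^2+C\Delta\log n/\eta+4\eta Q.$$

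Take $\eta=\sqrt{\Delta\log n/Q}$, or let $\eta\to0$ if $\Delta=0$. This proves (8).

**Part (b).** We build a graph whose degrees fit a $\beta$-model that gives tiny probability to many of its links.

*Step 1: the graph.* Let $K=\lceil\varepsilon\rceil+1$ and $n=(2K+1)b$, with $b\to\infty$. Split the nodes into classes $V_{-K},\dots,V_K$ of size $b$, and set $\beta^\circ_i=k$ on $V_k$. Write $F(\beta)$ for the vector of left sides of (2).

Start with link probability $\sigma(k+l)$ between $V_k$ and $V_l$. Subtract $1/4$ if $k+l=0$. Add $1/4$ if $k+l=1$ or $k=l=-K$. All probabilities stay in $[0,1]$.

Each row of the class matrix receives one subtraction and one addition. So the expected degrees differ from $F(\beta^\circ)$ by at most $1/4$. Draw the links independently. By Hoeffding's inequality, some outcome $A$ satisfies

$$\|d(A)-F(\beta^\circ)\|_\infty=o(n),\qquad \sum_{i,j\in V_{-K}}A_{ij}\ge b^2/5.$$

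Fix this graph. With probability tending to one, all Laplace noises are $O(\log n)$. On that event, $\|x-F(\beta^\circ)\|_\infty=o(n)$.

*Step 2: locating the solution of (2).* Let $w=\sigma'(2K+2)$ and $\|v\|_\infty=1$. By the mean value theorem,

$$F_i(\beta^\circ+v)-F_i(\beta^\circ)=\sum_{j\ne i}w_{ij}(v_i+v_j),\qquad w\le w_{ij}\le\tfrac14.$$

Suppose $v_i=1$ for some $i$; the case $v_i=-1$ is symmetric. Put $y=\sum_j(1+v_j)$.

- If $y\ge wn$, coordinate $i$ of the difference is at least $w(wn-2)$.
- If $y<wn$, then some $v_k\le0$. Writing $v_k+v_j=(v_k-1)+(1+v_j)$ shows that coordinate $k$ is at most $-w(n-1)+wn/4$.

In both cases $\|F(\beta^\circ+v)-F(\beta^\circ)\|_\infty\ge w^2n/2$ for large $n$.

The Jacobian of $F$ has quadratic form $\sum_{i<j}\sigma'(\beta_i+\beta_j)(v_i+v_j)^2$, which is positive definite for $n\ge3$. So $F$ is injective and open. The image of the open $\ell_\infty$ ball of radius $1$ about $\beta^\circ$ is therefore open, and its boundary lies in the image of the sphere. By connectedness, this image contains the open $\ell_\infty$ ball of radius $w^2n/2$ about $F(\beta^\circ)$.

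Hence, with probability tending to one, (2) has a solution and it satisfies $\|\beta-\beta^\circ\|_\infty<1$.

*Step 3: the error.* On this event, distinct $i,j\in V_{-K}$ have $\beta_i+\beta_j<-2K+2\le-2\varepsilon$. So $P_{ij}<1/2$, whatever the two nodes report. Since $2K+1\le7\varepsilon$,

$$\|P-A\|_{1,1}\ge\frac{b^2}{10}\ge\frac{n^2}{490\,\varepsilon^2}.$$

Taking expectations proves (b) for all large $b$. ∎
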